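# The best attainable risk of additive higher-order von Mises kernel estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating the additive method of Tsuruta and Sagae, starting from the von Mises kernel, gives circular density estimators of every even order p. We minimise their mean integrated square error (MISE) over both p and the concentration parameter κ. Let w be the solution of $we^w=1/e$, and let the density be square-integrable and not a trigonometric polynomial. Then the minimum is at least $(c_*+o(1))\log n/n$, where $c_*=1/(4\pi\sqrt w)\approx0.1508$. If the density is also entire, this constant is attained, with $p\approx0.391\log n$ and $\kappa\approx0.574\log n$, and no data-driven choice improves it. We also find the exact constant for wrapped Cauchy densities, which has a phase transition at $\rho\approx0.228$. For non-polynomial entire densities on the sphere $S^d$, the corresponding barrier $(\log n)^d/n$ is present exactly when d is odd.

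## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent angles with a square-integrable density f. The kernel density estimator of Hall, Watson and Cabrera (1987), with profile L and concentration parameter κ, is

$$\hat f(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i),\qquad K(\theta)\propto L(\kappa\{1-\cos\theta\}),\qquad\int_{-\pi}^{\pi}K=1.$$

Tsuruta and Sagae (2016) defined the order of such a kernel and obtained the MISE rate $n^{-2p/(2p+1)}$ for each fixed even order p. Their additive method, adapted from Jones and Foster (1993), raises the order by two. From the von Mises kernel it produces

$$L_{[2]}(r)=e^{-r},\qquad L_{[p+2]}(r)=\frac{p+1}{p}L_{[p]}(r)+\frac2p\,rL_{[p]}'(r).\tag{1}$$

Tsuruta (2024) studied bias corrections of fixed order on spheres, and Sun, Gao and Sun (2024) studied related fixed-order kernels in approximation theory. We ask what (1) can achieve when the order is free to depend on n.

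On the real line, the choice of order was studied by Hall and Marron (1988) and Marron and Wand (1992). There (1) gives the Gaussian-based kernels of Wand and Schucany (1990). After rescaling, these converge to the sinc kernel, so the family does at least as well as Fourier truncation. On the circle, Tsuruta (2026) showed that Fourier truncation and other wrapped flat-top kernels overcome the limitation of a fixed order. For example, they have MISE $O(\sqrt{\log n}/n)$ at a wrapped normal density.

We show that the family (1) cannot follow them on the circle. Outside the trigonometric polynomials, its MISE cannot fall asymptotically below $c_*\log n/n$, however smooth f is. The obstruction is an exponentially small bias from the point antipodal to θ, which no expansion of fixed order detects. We bound this bias from below uniformly in p and κ. Matching upper bounds give the exact risk and the optimal parameters for von Mises, wrapped normal and wrapped Cauchy densities.

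We know of no earlier risk bound for this circular family in which the order grows. All results concern (1) and its spherical analogue. They do not cover other starting profiles or the multiplicative method.

## 2 Properties of the iterated estimators

**Definition 1.** *(Iterated estimator)* For an integer $m\ge1$ and $\kappa>0$, put

$$\tilde K(\theta)=\sqrt{\kappa/2\pi}\,L_{[2m]}(\kappa\{1-\cos\theta\}),\qquad a_k=\int_{-\pi}^{\pi}\tilde K(\theta)\cos k\theta\,d\theta .$$

The estimator $\hat f_{m,\kappa}$, of order $p=2m$, has kernel $\tilde K/a_0$. We use the coordinates

$$N=\sqrt{p\kappa},\qquad q=\sqrt{\kappa/p},\qquad\text{so that}\quad p=N/q,\quad\kappa=Nq.$$

Write $\gamma_k=a_k/a_0$ and $\phi_k=\mathrm Ee^{ik\Theta_1}$, and let $\hat\phi_k$ be the empirical version of $\phi_k$. Parseval's identity gives the integrated square error and its mean:

$$\mathrm{ISE}=\frac1\pi\sum_{k\ge1}|\gamma_k\hat\phi_k-\phi_k|^2,\qquad
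\mathrm{MISE}=\frac1\pi\sum_{k\ge1}\Big\{(1-\gamma_k)^2|\phi_k|^2+\frac{\gamma_k^2(1-|\phi_k|^2)}n\Big\}.\tag{2}$$

**Definition 2.** *(Bias exponents)* For $0<q\le1$ put $U(q)=q$. For $q\geq 1$ put

$$U(q)=\frac{1+2\eta+e^{-2\eta}}{2q},\qquad\text{where }\cosh\eta=q,\ \eta\ge0.$$

For $b,q>0$ put

$$V_b(q)=\frac{1+2\eta-e^{-2\eta}}{2q},\qquad\text{where }\sinh\eta=q\sinh b.$$

Set $V_\infty=\infty$ and $W_b=\min(U,V_b)$. For $0\le\rho<1$, define

$$b(\rho)=\tfrac12\log(1/\rho),\qquad\Lambda(\rho)=\max_{q>0}W_{b(\rho)}(q).$$

Let $w=0.27846\ldots$ solve $we^w=1/e$. For $q>1$, the derivative of U has the sign of $1+e^{-2\eta}-2\eta$, which vanishes when $e^{-2\eta}=w$. So U increases strictly from 0 to its maximum

$$U(q_*)=2\sqrt w,\qquad q_*=\frac{1+w}{2\sqrt w},$$

and then decreases strictly to 0.

As a function of $q\sinh b$, the numerator of $V_b$ vanishes at 0 and has the decreasing derivative $4e^{-\eta}$. Hence $V_b(q)$ decreases strictly in q from $2\sinh b$, and it increases strictly in b from 0 to ∞. Define $\rho_*\approx0.228$ by $V_{b(\rho_*)}(q_*)=2\sqrt w$. The maximiser $q_\rho$ in the definition of Λ is then unique:

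- If $\rho\le\rho_*$, then $q_\rho=q_*$ and $\Lambda(\rho)=2\sqrt w$.
- If $\rho>\rho_*$, then $q_\rho$ is the root of $U=V_{b(\rho)}$ in $(0,q_*)$, and $\Lambda(\rho)<2\sqrt w$.

The theorems rest on three lemmas. Throughout, c and C are positive constants that do not depend on m, κ or n. The first lemma identifies N as the cut-off frequency.

**Lemma 1.** *Let G have the gamma distribution with shape m and scale 1, and put $R=2N\sqrt{G/m}$.*

*(i) $a_k=\mathrm E\int_0^RJ_{2k}(u)\,du$, where J is the Bessel function, and $0<a_k\le C$ for all k.*

*(ii) For a fixed integer $\lambda\ge0$ and fixed B, $\sup_{N\le B}a_k/a_\lambda\to0$ as $k\to\infty$.*

*(iii) Let $N\to\infty$. Suppose that $T/N\to0$, or that $m\to\infty$ and $\limsup T/N<1$. Then $\max_{0\le k\le T}|a_k-1|\to0$.*

*(iv) If q and $j\ge0$ are fixed and $m\to\infty$, then $\sum_{k\ge1}k^ja_k^2\sim N^{j+1}/(j+1)$.*

The proof is in Appendix-A. The next lemma is the main estimate.

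**Lemma 2.** *For distinct integers $k_0,k_1,k_2\ge0$ there are C and $N_0$ such that every pair $(m,\kappa)$ with $N\ge N_0$ satisfies*

$$\Delta:=|a_{k_0}-a_{k_1}|+|a_{k_0}-a_{k_2}|\ \ge\ N^{-C}e^{-NU(q)}.$$

The proof is in Appendix-B.

**Lemma 3.** *Fix $0<\beta<b<\infty$, and let q range over a compact subset of $(0,\infty)$. Uniformly in m, q and $k\ge0$,*

$$|a_k-1|\le C\sqrt N\,e^{2bk-NW_b(q)},\tag{3}$$

$$\sum_{k\in\mathbb Z}e^{-2\beta|k|}(1-a_{|k|})\ge c\,e^{-NV_\beta(q)}-C\sqrt N\,e^{-NW_b(q)}.\tag{4}$$

The proof is in Appendix-C.

**Theorem 1.** *(Universal lower bound) Suppose that $\phi_k\ne0$ for at least two indices $k\ge1$. For all non-random sequences $(m_n,\kappa_n)$ with $m_n\kappa_n\to\infty$,*

$$\liminf_{n\to\infty}\frac{n}{\log n}\,\mathrm{MISE}[\hat f_{m_n,\kappa_n}]\ \ge\ c_*:=\frac1{4\pi\sqrt w}.$$

*If f is not a trigonometric polynomial, the condition $m_n\kappa_n\to\infty$ can be omitted.*

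The proof is in Appendix-D. The condition on the sequence is weaker than the assumption $\kappa_n\to\infty$ of Tsuruta and Sagae. One non-zero coefficient would not suffice: Appendix-D also shows that the conclusion fails for the cardioid density.

**Theorem 2.** *(Exact risk and optimal order) Suppose that f is not a trigonometric polynomial and that $\rho:=\limsup_k|\phi_k|^{1/k}<1$. If $\rho>\rho_*$, suppose also that this upper limit is a limit. Then*

$$\inf_{m,\kappa}\mathrm{MISE}[\hat f_{m,\kappa}]\sim\frac{\log n}{2\pi\Lambda(\rho)\,n}.$$

*Every non-random sequence that attains this asymptotic value satisfies*

$$p_n\sim\frac{\log n}{2\Lambda(\rho)q_\rho},\qquad\kappa_n\sim\frac{q_\rho\log n}{2\Lambda(\rho)}.$$

*In particular, when $\rho\le\rho_*$ the constant is $c_*$, and*

$$p_n\sim\frac{\log n}{2(1+w)},\qquad\kappa_n\sim\frac{1+w}{8w}\log n.$$

The proof is in Appendix-E. Entire densities, such as the von Mises and the wrapped normal, have $\rho=0$. For these, the lower bound also covers plug-in rules, cross-validation and every other way of selecting the two parameters.

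**Theorem 3.** *(Data-driven choices) If $|\phi_k|^{1/k}\to0$ and f is not a trigonometric polynomial, then*

$$\frac n{\log n}\inf_{m,\kappa}\mathrm{ISE}[\hat f_{m,\kappa}]\longrightarrow c_*$$

*in probability and in mean.*

The proof is in Appendix-F.

On the sphere $S^d$, the analogue of (1) has $(p+d)/p$ in place of $(p+1)/p$. The kernel is $L_{[2m]}(\kappa\{1-z\cdot z'\})$ divided by its integral, for those $(m,\kappa)$ at which the integral is non-zero. Densities and the MISE are taken with respect to surface measure. Let $f_k$ be the component of f in the spherical harmonics of degree k, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 4.** *(Odd and even spheres) If $\|f_k\|_2^{1/k}\to0$ and f is not a polynomial, then*

$$\lim_{n\to\infty}\frac n{(\log n)^d}\inf_{m,\kappa}\mathrm{MISE}[\hat f_{m,\kappa}]=
\begin{cases}v_d\,(8\pi\sqrt w)^{-d},&d\text{ odd},\\0,&d\text{ even}.\end{cases}$$

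The proof is in Appendix-G.

## 3 Numerical values

We compare with Fourier truncation, for which $\gamma_k=1$ when $k\le T$ and $\gamma_k=0$ otherwise. A von Mises density with concentration $\tau>0$ has $|\phi_k|\le(\tau/2)^k/k!$. By (2), truncation then attains the MISE $O(\log n/(n\log\log n))$. At the densities simulated by Tsuruta and Sagae, the whole family (1) therefore has limiting efficiency zero.

A wrapped Cauchy density has $|\phi_k|=\rho^k$. By (2), the best truncation has MISE asymptotic to $\log n/\{2\pi n\log(1/\rho)\}$. The limiting efficiency of (1) is thus $\Lambda(\rho)/\log(1/\rho)$. It tends to one as $\rho\to1$, because $V_b\le2\sinh b$ and $W_b(2b)\sim2b$ as $b\to0$.

Table 1: Limits in Theorem 2 for wrapped Cauchy densities, evaluated from Definition 2. They are not simulation results.

| ρ | $n\,\mathrm{MISE}/\log n$ | $p_n/\log n$ | $\kappa_n/\log n$ | Efficiency |
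|---|---|---|---|---|
| 0.1 | 0.151 | 0.39 | 0.574 | 0.46 |
| 0.2 | 0.151 | 0.39 | 0.574 | 0.66 |
| 0.3 | 0.165 | 0.54 | 0.500 | 0.80 |
| 0.5 | 0.251 | 1.24 | 0.500 | 0.91 |
| 0.8 | 0.721 | 10.25 | 0.500 | 0.99 |

## References

[1] Bateman, H., 1931. The k-function, a particular case of the confluent hypergeometric function. Transactions of the American Mathematical Society 33, 817-831.

[2] Cooke, R. G., 1937. A monotonic property of Bessel functions. Journal of the London Mathematical Society 12, 180-185.

[3] Hall, P. and Marron, J. S., 1988. Choice of kernel order in density estimation. The Annals of Statistics 16, 161-173.

[4] Hall, P., Watson, G. S. and Cabrera, J., 1987. Kernel density estimation with spherical data. Biometrika 74, 751-762.

[5] Jones, M. C. and Foster, P. J., 1993. Generalized jackknifing and higher order kernels. Journal of Nonparametric Statistics 3, 81-94.

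[6] Marron, J. S. and Wand, M. P., 1992. Exact mean integrated squared error. The Annals of Statistics 20, 712-736.

[7] Olver, F. W. J. et al. (eds.), 2010. NIST Handbook of Mathematical Functions. Cambridge University Press.

[8] Sun, Z., Gao, W. and Sun, X., 2024. Spherical quasi-interpolation using scaled zonal kernels. arXiv:2408.14803.

[9] Tsuruta, Y., 2024. Bias correction for kernel density estimation with spherical data. Journal of Multivariate Analysis 203, 105338.

[10] Tsuruta, Y., 2026. Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

[11] Tsuruta, Y. and Sagae, M., 2016. Higher order kernel density estimation on the circle. Discussion Paper No. 30, Kanazawa University.

[12] Wand, M. P. and Schucany, W. R., 1990. Gaussian-based kernels. Canadian Journal of Statistics 18, 197-204.

## Appendix-A

*Proof of Lemma 1.* Let $M(v)=\sqrt{\kappa/2\pi}\,L_{[2m]}(\kappa v^2/2)$, the Gaussian-based kernel of [12]. The recursion (1) acts on its Fourier transform by $\hat M\mapsto\hat M-\xi\hat M'/(2m)$. With $s=\xi^2/(2\kappa)$, induction gives

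$$\hat M(\xi)=e^{-s}\sum_{j<m}\frac{s^j}{j!}=\mathrm P(R>2|\xi|).\tag{A.1}$$

Fourier inversion at $v=2\sin\psi$ yields

$$\tilde K(2\psi)=\frac{\mathrm E\sin(R\sin\psi)}{2\pi\sin\psi}.\tag{A.2}$$

Therefore $a_k=\mathrm EA_k(R)$, where, by Bessel's integral,

$$A_k(u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin(u\sin\psi)}{\sin\psi}\cos2k\psi\,d\psi=\int_0^uJ_{2k}(t)\,dt.$$

It is classical that $\int_0^uJ_\nu>0$ for $u>0$ and $\nu>-1$ [2]. Thus $a_k>0$.

We next show that

$$\sup_{k,u}|A_k(u)|<\infty,\qquad A_k(u)=1+O_\epsilon(u^{-1/2})\quad\text{when }2k\le(1-\epsilon)u.\tag{A.3}$$

Since $|A_k(u)|\le u$, we may take u large. Write

$$A_k(u)=\frac1\pi\sum_\pm\int_0^{\pi/2}\frac{\sin(u\sin\psi\pm2k\psi)}{\sin\psi}\,d\psi.$$

The part of each integral over $[0,\delta]$ equals

$$\int_0^\delta\frac{\sin((u\pm2k)\psi)}{\psi}\,d\psi+O(\delta^2+u\delta^3).$$

For the first assertion take $\delta=u^{-1/3}$. This part is then bounded. Van der Corput's second-derivative test bounds the rest by $C\delta^{-1}(u\delta)^{-1/2}=C$.

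For the second assertion take $\delta=u^{-1/2}$. The part over $[0,\delta]$ is $\pi/2+O_\epsilon(u^{-1/2})$. Let $\cos\delta_0=1-\epsilon/2$. On $[\delta,\delta_0]$ the phase has a monotone derivative of size at least $\epsilon u/2$, so this interval contributes $O_\epsilon(1/(u\delta))$. The second-derivative test gives $O_\epsilon(u^{-1/2})$ on $[\delta_0,\pi/2]$. This proves (A.3) and (i).

The ratio $G/m$ is bounded away from zero in probability, uniformly in m. It tends to one in probability as $m\to\infty$. So (iii) follows from (A.3).

For (ii), note that $A_\lambda$ is positive, behaves like a multiple of $u^{2\lambda+1}$ at zero, and tends to one at infinity. Hence $a_\lambda\ge c\min(N,1)^{2\lambda+1}$. For $k>\lambda$,

$$|J_{2k}(u)|\le\min\{1,(u/2)^{2k}/(2k)!\}\le(u/k)^{2\lambda+1}.$$

Each moment of $G/m$ is bounded in m, so $a_k\le Ck^{-2\lambda-1}N^{2\lambda+2}$. This gives (ii).

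For (iv), move the integral defining the Fourier coefficient of the entire periodic function $\tilde K$ to height 2b. By (A.2) and $R\le N+2qG$, for small $b>0$,

$$a_k\le C_be^{-2bk}\,\mathrm Ee^{R\sinh b}\le C_be^{-2bk+N\sinh b}(1-2q\sinh b)^{-m}\le C_be^{-2b(k-N)+CNb^2}.$$

If b is small enough in terms of ε, the terms with $k\ge(1+\epsilon)N$ contribute $o(1)$. By (i), those with $|k-N|<\epsilon N$ contribute $O(\epsilon N^{j+1})$. Apply (iii) to the remaining terms and let $\epsilon\downarrow0$. □

## Appendix-B

*Proof of Lemma 2.* Put $x=2\kappa$, so that $mx=N^2$.

**Step 1: bounded order.** For $m=1$ we have $a_k=\sqrt{2\pi\kappa}\,e^{-\kappa}I_k(\kappa)$, where $I_k$ is the modified Bessel function. By (1), passing from m to $m+1$ applies the operator

$$1+\frac\kappa m\frac{\partial}{\partial\kappa}\tag{B.1}$$

to $\tilde K$, and hence to $a_k$. Hankel's expansion [7, §10.40] is

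$$\sqrt{2\pi\kappa}\,e^{-\kappa}I_k(\kappa)\sim\sum_{j\ge0}\frac{(\frac12-k)_j(\frac12+k)_j}{j!\,x^j}.$$

It holds in a complex sector, so it may be differentiated. For fixed m and k we obtain

$$a_k=1+\frac{(-1)^{m-1}h_k}{m!\,x^m}+O(x^{-m-1}),\qquad h_k=(\tfrac12-k)_m(\tfrac12+k)_m.$$

The $h_k$ are distinct, since $|h_{k+1}/h_k|=(m+\frac12+k)/|m-\frac12-k|>1$. Thus $\Delta\ge c_mx^{-m}$ for large x. This proves the lemma for $m<m_0$, for any fixed $m_0$. From now on both m and N are large.

**Step 2: reduction to two quantities.** For $j\ge-1$, put

$$u_j=\mathrm E[(R/2)^{-j}J_{j+1}(R)]=\frac{\sqrt x}{\Gamma(m)}\sum_{r\ge0}\frac{\Gamma(m+r+\frac12)(-x)^r}{r!\,(r+j+1)!}.\tag{B.2}$$

Comparison of coefficients shows that

$$u_{j-1}+(x-j-1)u_j+x(m-j-\tfrac32)u_{j+1}=0,\qquad j\ge0.\tag{B.3}$$

Let $c_0+c_1+c_2=0$ and $t=\cos^2\psi$. Then $\sum_rc_r\cos(2k_r\psi)/\sin^2\psi$ is a polynomial $\sum_j\pi_jt^j$. Differentiating Poisson's integral for $J_j$ gives

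$$\frac1\pi\int_{-\pi/2}^{\pi/2}\sin(u\sin\psi)\sin\psi\cos^{2j}\psi\,d\psi=(\tfrac12)_j(u/2)^{-j}J_{j+1}(u).$$

Consequently

$$\sum_rc_ra_{k_r}=\sum_j\pi_j(\tfrac12)_ju_j.\tag{B.4}$$

We now use the expansion

$$\cos2k\psi=(-1)^k\{1-2k^2t+\tfrac23k^2(k^2-1)t^2+\cdots\}.$$

If the three indices do not all have the same parity, we can choose the $c_r$ so that the polynomial vanishes at $t=0$ to order exactly 0, or to order exactly 1. If they all have the same parity, the orders 1 and 2 are available, because the vectors $(1,k_r^2,k_r^4)$ are linearly independent. So, for some $\ell\in\{0,1\}$, two fixed choices of the $c_r$ turn (B.4) into

$$u_\ell+\sum_{j\ge\ell+2}\pi_j'u_j\qquad\text{and}\qquad u_{\ell+1}+\sum_{j\ge\ell+2}\pi_j''u_j.$$

The sums are finite, and their coefficients depend only on $k_0,k_1,k_2$. For the finitely many j involved, (B.3) gives

$$|u_{j+1}|\le C(m^{-1}+N^{-2})(|u_{j-1}|+|u_j|).$$

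For large m and N, each sum therefore has modulus at most $(|u_\ell|+|u_{\ell+1}|)/4$. Hence $\Delta\ge c(|u_\ell|+|u_{\ell+1}|)$. Applying (B.3) downwards at most twice, we get

$$\Delta\ge cN^{-4}(|u_{-1}|+|u_0|).\tag{B.5}$$

**Step 3: a differential equation.** Put $\nu=m-\frac12$ and $g_m=\Gamma(m)/\Gamma(m+\frac12)\le Cm^{-1/2}$. With m fixed, define $y(x)=g_me^{x/2}x^{1/2}u_0$. The series (B.2) shows that

$$y'=g_me^{x/2}\big(x^{-1/2}u_{-1}+\tfrac12x^{1/2}u_0\big),\tag{B.6}$$

$$y''=Qy,\qquad Q(x)=\frac14-\frac\nu x,\qquad y(0)=0,\quad y'(0)=1.\tag{B.7}$$

*Case $x\le2\nu$.* On $(0,2\nu]$, the function $P=-Q$ is decreasing and $\nu/(2x)\le P\le\nu/x$. Thus $y'^2+Py^2$ is non-increasing, and its limit at zero is one. It follows that $|y'|\le1$, $|y|\le x$ and $|y''|\le\nu$. In particular $y(1/\nu)\ge1/(2\nu)$.

The function $y^2+y'^2/P$ is non-decreasing, and our x is at least $1/\nu$ because N is large. Therefore

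$$\frac1{2\nu}\le|y|+\sqrt{2x/\nu}\,|y'|\le\frac Cm\,e^{x/2}N^2(|u_{-1}|+|u_0|).$$

Here $q<1$, so $x/2=NU(q)$. The lemma follows from (B.5).

*Case $x>2\nu$.* Bateman's function [1]

$$z(x)=\int_0^{\pi/2}\cos\big(\tfrac x2\tan\varphi-2\nu\varphi\big)\,d\varphi$$

solves $z''=Qz$ on $(0,\infty)$. Clearly $|z|\le\pi/2$, and $z\to0$ at infinity by the Riemann–Lebesgue lemma. Since ν is half an odd integer,

$$|z(0)|=\frac{|\sin\pi\nu|}{2\nu}=\frac1{2\nu}.$$

The equation gives $z'=O(\log(1/x))$ as $x\downarrow0$. The constant Wronskian is therefore

$$|y'z-yz'|=\frac1{2\nu}.\tag{B.8}$$

For $x\ge2\nu$ we have $|Q|\le1/4$, so $|z'(x)|\le C\sup_{[x,x+1]}|z|$. In particular $z'\to0$ at infinity. Since $(z'^2-Qz^2)'=-Q'z^2\le0$, it follows that $z'^2\ge Qz^2$.

On $[4\nu,\infty)$ the function $z^2$ is convex and bounded, hence non-increasing. Thus $(z^2)'\le-2\sqrt Q\,z^2$ there. We conclude that

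$$|z(x)|+|z'(x)|\le Ce^{-S(x)}\quad(x\ge2\nu),\qquad S(x)=\int_0^x\sqrt{Q_+(t)}\,dt.$$

Since $\nu<m$ and $x=4mq^2$, the substitution $t=4m\cosh^2\eta$ gives

$$S(x)\ge\int_0^x\sqrt{(1/4-m/t)_+}\,dt=\frac x2-NU(q).$$

By (B.8), $|y|+|y'|\ge c\nu^{-1}e^{x/2-NU(q)}$. We have $1\le x\le N^2$ and $\nu\le N^2$. So (B.6) and the definition of y give

$$|u_{-1}|+|u_0|\ge cN^{-3}e^{-NU(q)}.$$

Together with (B.5), this proves the lemma. □

## Appendix-C

*Proof of Lemma 3.* Write a point of the closed upper half-plane as $\sigma=\sin\omega$, with $|\operatorname{Re}\omega|\le\pi/2$ and $\operatorname{Im}\omega\ge0$. Define

$$H(\sigma)=\operatorname{Re}(1-2i\omega-e^{2i\omega}).$$

Then $mH(q)=NU(q)$ and $mH(iq\sinh b)=NV_b(q)$. Also $H(-\bar\sigma)=H(\sigma)$, and H increases along the positive real axis.

**Step 1: the characteristic function of R.** Let $\Phi(t)=\mathrm Ee^{itR}$ and $\sigma=qt$. The density of $\sqrt{G/m}$ gives

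$$\Phi(t)=\frac{2m^me^{-m}}{\Gamma(m)}\int_0^\infty e^{mg(\zeta)}\frac{d\zeta}\zeta,\qquad g(\zeta)=1+2\log\zeta-\zeta^2+4i\sigma\zeta.$$

The prefactor is of exact order $\sqrt m$, and the integrand is entire. At $\zeta_0=e^{i\omega}$ we have $g'(\zeta_0)=0$ and $\operatorname{Re}g(\zeta_0)=-H(\sigma)$.

Deform the path so that it runs from 0 through $\zeta_0$ to the unit circle along a ray, and then horizontally to the right. On the ray $\zeta=r\zeta_0$, with $r\le1/|\zeta_0|$,

$$\frac d{dr}\operatorname{Re}g=2(1-r)\big(1/r+\operatorname{Re}\zeta_0^2\big).$$

The last factor is non-negative, because $1/r\ge|\zeta_0|\ge|\zeta_0|^2$. On the horizontal part,

$$\operatorname{Re}g'=2(|\zeta|^{-2}-1)\operatorname{Re}\zeta-4\operatorname{Im}\sigma\le0.$$

So $\operatorname{Re}g\le-H(\sigma)$ on the whole path. Bound $|e^{mg}|$ by $e^{-(m-1)H(\sigma)}|e^g|$ and integrate. For bounded qt this gives

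$$|\Phi(t)|\le C\sqrt m\,e^{-mH(qt)},\qquad\operatorname{Im}t\ge0.\tag{C.1}$$

When $t=i\sinh\beta$, the function g is real on the positive axis and $\zeta_0$ lies on that axis. Integrating only over $[\zeta_0,\zeta_0+m^{-1/2}]$ gives

$$\Phi(i\sinh\beta)\ge c\,e^{-NV_\beta(q)}.\tag{C.2}$$

**Step 2: a contour.** Let $\Gamma_b$ be the polygonal path through $-\pi/2$, $-\pi/2+ib$, $\pi/2+ib$ and $\pi/2$. We claim that

$$mH(q\sin\psi)\ge NW_b(q),\qquad\psi\in\Gamma_b.\tag{C.3}$$

On the vertical sides, $q\sin\psi$ is real with modulus at least q, so (C.3) holds there. By symmetry it remains to consider $\psi=\varphi+ib$ with $0<\varphi<\pi/2$.

Write $q\sin\psi=\sin(\alpha+i\eta)$, so that

$$\sin\alpha=\frac{q\sin\varphi\cosh b}{\cosh\eta},\qquad\cos\alpha=\frac{q\cos\varphi\sinh b}{\sinh\eta}.$$

The derivative of $1-2i\omega-e^{2i\omega}$ with respect to σ is $-4ie^{i\omega}$. Hence

$$\frac{dH}{d\varphi}=4q^2e^{-\eta}\sin\varphi\cos\varphi\Big(\frac{\cosh^2b}{\cosh\eta}-\frac{\sinh^2b}{\sinh\eta}\Big).$$

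This has the sign of $\tanh\eta-\tanh^2b$. The value of η is determined by

$$\sin^2\varphi\,\frac{\cosh^2b}{\cosh^2\eta}+\cos^2\varphi\,\frac{\sinh^2b}{\sinh^2\eta}=q^{-2}.$$

If $q\ge1$, then $\eta\ge b$ and the derivative is positive. If $q<1$, then $\eta<b$. The left side then decreases in both φ and η, so η decreases in φ. The derivative can therefore change sign only from positive to negative. In both cases the minimum of H is at an endpoint, and (C.3) follows.

**Step 3: conclusion.** By (A.2), $\pi i\,a_k$ is the principal value of $\int_{-\pi/2}^{\pi/2}\Phi(\sin\psi)\cos(2k\psi)/\sin\psi\,d\psi$. The residue at zero is one, so

$$a_k-1=\frac1{\pi i}\int_{\Gamma_b}\frac{\Phi(\sin\psi)}{\sin\psi}\cos2k\psi\,d\psi.\tag{C.4}$$

Now (C.1) and (C.3) give (3).

Next use (C.4) on $\Gamma_{\beta/2}$, and sum it with the weights $e^{-2\beta|k|}$. The cosines add up to $\sinh2\beta/(\cosh2\beta-\cos2\psi)$, which has residue $1/(2i)$ at $i\beta$. Moving the path across this pole to $\Gamma_b$ gives

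$$\sum_{k\in\mathbb Z}e^{-2\beta|k|}(1-a_{|k|})=\frac{\Phi(i\sinh\beta)}{\sinh\beta}+O\big(\sqrt Ne^{-NW_b(q)}\big).$$

With (C.2), this proves (4). □

## Appendix-D

We first record a consequence of Lemmas 1 and 2. Fix $0<\epsilon<1$ and put $T_n=(1-\epsilon)\log n/(4\sqrt w)$.

**Claim.** *Suppose that, along a sequence of values of n, we have $N\to\infty$ and $\Delta\le n^{-1/2}(\log n)^C$ for three fixed distinct indices. Then*

$$\max_{k\le T_n}|a_k-1|\to0.\tag{D.1}$$

*If also $N=O(\log n)$, then q stays in a compact subset of $(0,\infty)$, $m\to\infty$, and*

$$NU(q)\ge(\tfrac12-o(1))\log n.\tag{D.2}$$

Suppose first that $N=O(\log n)$. Lemma 2 gives (D.2). So $U(q)$ is bounded away from zero, q stays in a compact set, and $m=N/(2q)\to\infty$. Since $U\le2\sqrt w$, we have $\limsup T_n/N\le1-\epsilon$, and Lemma 1(iii) gives (D.1). If instead $N/\log n\to\infty$, Lemma 1(iii) applies directly. Every subsequence has a further subsequence of one of these two kinds, which proves the claim.

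*Proof of Theorem 1.* It suffices to consider a subsequence on which $\mathrm{MISE}\le C\log n/n$.

If f is not a trigonometric polynomial, this bound already forces $N\to\infty$. Otherwise Lemma 1(ii) would give a fixed k with $\phi_k\ne0$ and $\gamma_k\le1/2$ infinitely often, contradicting (2).

Take $k_0=0$, and take distinct $k_1,k_2\ge1$ with $\phi_{k_1}\phi_{k_2}\ne0$. Since $a_0\to1$, (2) gives $\Delta\le C\sqrt{\log n/n}$. By (D.1),

$$n\,\mathrm{MISE}\ge\frac1\pi\sum_{1\le k\le T_n}\gamma_k^2(1-|\phi_k|^2)\sim\frac{T_n}\pi=(1-\epsilon)c_*\log n.$$

Let $\epsilon\downarrow0$. □

*The cardioid.* Here $\phi_k=0$ for $k\ge2$. Since $a_0-a_1=2u_0$, the estimator is unbiased whenever $y(2\kappa)=0$. In (B.7) we have $Q\le-1/4$ on $[\nu,2\nu]$. By Sturm's comparison theorem, y has a zero in this interval once $\nu>2\pi$. Use these zeros and let $m_n\to\infty$ slowly enough. Then $\kappa_n\to\infty$ and $\mathrm{MISE}=o(\log n/n)$.

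## Appendix-E

*Proof of Theorem 2.* **Upper bound.** Fix $q=q_\rho$, $0<b<b(\rho)$ and $\epsilon>0$. Choose

$$m=\Big\lceil\frac{(1+\epsilon)\log n}{4qW_b(q)}\Big\rceil,\qquad\kappa=2mq^2.$$

The series $\sum e^{4bk}|\phi_k|^2$ converges and $a_0\to1$. By (3), the integrated squared bias is at most $CNe^{-2NW_b(q)}=o(1/n)$. By Lemma 1(iv), the integrated variance is at most $(1+o(1))N/(\pi n)$. Hence

$$\limsup_{n\to\infty}\frac n{\log n}\inf_{m,\kappa}\mathrm{MISE}\le\frac{1+\epsilon}{2\pi W_b(q_\rho)}.$$

Let $\epsilon\downarrow0$ and $b\uparrow b(\rho)$.

**Lower bound.** Consider any subsequence with $\mathrm{MISE}\le C\log n/n$. As in Appendix-D, $N\to\infty$ and the claim applies. Also $N=O(\log n)$. Otherwise Lemma 1(iii), with T an arbitrarily large multiple of $\log n$, would make the variance too large.

Pass to a further subsequence on which $N/\log n\to t_0$ and $q\to q_0\in(0,\infty)$. By (D.2), and by Lemma 1(iii) with $T=(1-\epsilon)N$ for each $\epsilon>0$,

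$$2t_0U(q_0)\ge1,\qquad\liminf\frac n{\log n}\mathrm{MISE}\ge\frac{t_0}\pi.\tag{E.1}$$

If $\rho\le\rho_*$, this gives $t_0\ge1/(2\Lambda(\rho))$, with equality only if $q_0=q_\rho$. For $\rho>\rho_*$, the same conclusion follows once we show

$$2t_0W_{b(\rho)}(q_0)\ge1.\tag{E.2}$$

By (E.1), we may assume $V_{b(\rho)}(q_0)<U(q_0)$. Choose $b>\beta>b(\rho)$ with $V_\beta(q_0)<U(q_0)$. Then $W_b(q_0)>V_\beta(q_0)$, so the last term of (4) is negligible.

Choose $k'$ such that $\phi_k\ne0$ for all $k\ge k'$. In (4), replace $1-a_{|k|}$ by $a_0-a_{|k|}$ and delete the terms with $|k|<k'$. By (3), both changes are negligible as well. The Cauchy–Schwarz inequality now gives

$$c\,e^{-2NV_\beta(q)}\le\sum_{k\ge k'}\frac{e^{-4\beta k}}{|\phi_k|^2}\ \sum_{k\ge k'}(a_0-a_k)^2|\phi_k|^2\le C\,\frac{\log n}n.$$

The first series converges because $|\phi_k|^{1/k}\to\rho>e^{-2\beta}$. Thus $2t_0V_\beta(q_0)\ge1$. Letting $\beta\downarrow b(\rho)$ proves (E.2), and with it the lower bound.

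**Optimal parameters.** Along an asymptotically optimal sequence, every subsequential limit must have $t_0=1/(2\Lambda(\rho))$ and $q_0=q_\rho$. The formulas for $p_n=N/q$ and $\kappa_n=Nq$ follow. □

## Appendix-F

*Proof of Theorem 3.* Take ε small and let $I=\{k:\epsilon\log n<k\le T_n\}$, with $T_n$ as in Appendix-D. By assumption, $\sum_{k\in I}|\phi_k|=o(1/n)$. With $h(\theta)=\sum_{k\in I}\cos k\theta$,

$$Z_n:=n\sum_{k\in I}|\hat\phi_k|^2=|I|+\frac2n\sum_{i<j}h(\Theta_i-\Theta_j).$$

We have $\mathrm Eh^2(\Theta_1-\Theta_2)\le\pi\|f\|_\infty|I|$ and $\sup_\theta|\mathrm Eh(\theta-\Theta_1)|=o(1/n)$. Expanding the square gives $\mathrm E(Z_n-|I|)^2=O(|I|)$. By Chebyshev's inequality, the event

$$\Omega_n=\Big\{Z_n\ge(1-\epsilon)|I|,\quad\max_{k\le\log n}|\hat\phi_k-\phi_k|\le n^{-1/2}\log n\Big\}$$

has probability tending to one.

Take any sequence of samples in $\Omega_n$ and of pairs $(m,\kappa)$, possibly along a subsequence of n, such that $\mathrm{ISE}\le c_*\log n/n$. The rest of the argument is deterministic. As in Appendix-D, Lemma 1(ii) and (2) force $N\to\infty$. For each fixed k with $\phi_k\ne0$,

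$$|\gamma_k-1|\,|\hat\phi_k|\le|\gamma_k\hat\phi_k-\phi_k|+|\hat\phi_k-\phi_k|=O(n^{-1/2}\log n).$$

So the claim applies, and $\gamma_k\to1$ uniformly on I. Keeping only the terms $k\in I$ in (2), we obtain

$$\pi n\,\mathrm{ISE}\ge(1-o(1))(1-\epsilon)|I|.$$

The limit of $|I|/(\pi\log n)$ is $(1-\epsilon)c_*-\epsilon/\pi$. Put $X_n=n\inf_{m,\kappa}\mathrm{ISE}/\log n$, which is measurable by continuity in κ. Since the sequence and ε were arbitrary, $\mathrm P(X_n<c_*-\delta)\to0$ for every $\delta>0$. As $X_n\ge0$, this gives $\mathrm E(c_*-X_n)_+\to0$.

Theorem 2 gives $\limsup\mathrm EX_n\le c_*$. Therefore

$$\mathrm E|X_n-c_*|=\mathrm EX_n-c_*+2\,\mathrm E(c_*-X_n)_+\to0.\qquad\square$$

## Appendix-G

*Proof of Theorem 4.* Let $\alpha_k$ be the eigenvalue, on harmonics of degree k, of the kernel $(\kappa/2\pi)^{d/2}L_{[2m]}(\kappa\{1-z\cdot z'\})$. Put $\gamma_k=\alpha_k/\alpha_0$. Let $D_k$ be the dimension of the harmonics of degree k, divided by the area of $S^d$. Then

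$$\mathrm{MISE}=\sum_{k\ge1}\Big\{(1-\gamma_k)^2\|f_k\|_2^2+\frac{\gamma_k^2(D_k-\|f_k\|_2^2)}n\Big\},\qquad D_k\sim\frac{d\,v_d}{(2\pi)^d}k^{d-1}.\tag{G.1}$$

**Odd d.** Put $\lambda=(d-1)/2$. For $m=1$ the eigenvalues are $\alpha_k=\sqrt{2\pi\kappa}\,e^{-\kappa}I_{k+\lambda}(\kappa)$ [8, (3.16)]. The spherical recursion again acts by the operator (B.1). Hence $\alpha_k=a_{k+\lambda}$ for every m.

Suppose that $\mathrm{MISE}\le C(\log n)^d/n$ along a subsequence. Lemma 1(ii) forces $N\to\infty$. Choose $1\le k<l$ with $f_k$ and $f_l$ non-zero. The claim of Appendix-D applies to the indices $\lambda$, $k+\lambda$ and $l+\lambda$. By (G.1),

$$n\,\mathrm{MISE}\ge(1-o(1))\,v_d\,(T_n/2\pi)^d.$$

Conversely, take $q=q_*$ and $N\sim(1+\epsilon)\log n/(4\sqrt w)$. Choose b so large that $W_b(q_*)=2\sqrt w$. By (3), the integrated squared bias is $o(1/n)$. By Lemma 1(iv), the integrated variance is at most $(1+o(1))v_d(N/2\pi)^d/n$. Letting $\epsilon\downarrow0$ in both bounds proves the odd case.

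**Even d.** On $\mathbb R^d$ put $M(v)=(\kappa/2\pi)^{d/2}L_{[2m]}(\kappa|v|^2/2)$. The recursion acts on its Fourier transform by $\hat M\mapsto\hat M-\xi\cdot\nabla\hat M/(2m)$, so (A.1) still holds. In particular $0\le\hat M\le1$ and $\hat M(\xi)=1+O(|\xi|^{2m})$. It follows that $\int M^2\le M(0)$, and that $\int M\Pi=\Pi(0)$ for every polynomial Π of degree less than 2m.

By induction, $e^rL_{[2m]}(r)$ is the Laguerre polynomial of degree $m-1$ and parameter $d/2$. Its modulus is at most $\binom{m-1+d/2}{m-1}e^{r/2}$ for $r\ge0$ [7, §18.14]. Thus

$$|M(v)|\le CN^de^{-\kappa|v|^2/4}.$$

Let $P_k$ be the zonal polynomial of degree k with $P_k(1)=1$. In the chord coordinate, the Funk–Hecke formula reads

$$\alpha_k=\int_{|v|<2}M(v)\,\Pi_k(v)\,dv,\qquad\Pi_k(v)=(1-|v|^2/4)^{d/2-1}P_k(1-|v|^2/2).$$

Since d is even, $\Pi_k$ is a polynomial of degree $2k+d-2$, with $\Pi_k(0)=1$. Laplace's integral for $P_k$ gives $|\Pi_k(v)|\le1$ for $|v|\le2$, and $|\Pi_k(v)|\le|v|^{2k+d-2}$ for $|v|\ge2$.

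Choose $\kappa=\log n$ and $m=\lceil\epsilon\log n\rceil$, where $0<\epsilon<1/4$. For $0\le k\le m-d/2$, the inequality $|v|^{2m}\le4^me^{m(|v|^2/4-1)}$ gives

$$|\alpha_k-1|\le CN^d\int_{|v|>2}|v|^{2m}e^{-\kappa|v|^2/4}dv\le CN^d4^me^{-\kappa}=o(n^{-1/2}).$$

For the other k we have $|\alpha_k|\le CN^d$, while $\sum_{k>m-d/2}\|f_k\|_2^2=O(n^{-2})$. So the integrated squared bias is $o(1/n)$.

The Jacobian $(1-|v|^2/4)^{d/2-1}$ is at most one on $|v|\le2$. The integrated variance is therefore at most

$$\frac{\int M^2}{n\alpha_0^2}\le\frac{CN^d}n\le\frac{C\epsilon^{d/2}(\log n)^d}n$$

for large n, with C independent of ε. Letting $\epsilon\downarrow0$ completes the proof. □
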